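\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\clos}{\operatorname{clos}}

\begin{document}
\title{On a Short Proof of Asymptotic Equivalence\\
for Bayes Type Estimators with General Loss Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
{\bf Abstract.}
Ogihara proved that, under polynomial type large deviation inequalities, an adaptive Bayes type
estimator with a general loss function is asymptotically equivalent to the M-estimator, uniformly
on compact sets of parameters. We give a short and self-contained proof of this theorem.
It rests on an elementary inequality for Gaussian weights cut off outside a ball.
The inequality excludes near and distant competitors of the M-estimator at the same time, so that
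neither a preliminary tightness argument nor a limiting risk function is needed.
Two of the original assumptions turn out to be unnecessary.
We illustrate this with an ergodic diffusion process.

\section{Introduction}

Much of the asymptotic theory of Bayes type estimators comes from the work of
Ibragimov and Has'minskii \cite{IH} on likelihood ratio random fields, which Kutoyants \cite{Kut}
carried over to stochastic processes. Yoshida \cite{Yos1} showed that large deviation inequalities
of polynomial type suffice for this method, and treated the quadratic loss.
Ogihara \cite[Theorem 1]{Ogi} then proved that the Bayes type estimator and the M-estimator are
asymptotically equivalent for a wide class of symmetric losses with convex sublevel sets.
His theorem allows discontinuous losses, random information matrices and adaptive estimation,
and it is uniform in the true parameter.

Besides a Taylor expansion, the proof in \cite{Ogi} has three parts.
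First, the normalized Bayes type estimator is shown to be tight, by means of a separation
condition on the loss. Second, a strict form of Anderson's lemma is quoted from \cite{IH} and made
uniform in the parameter by a weak convergence argument. Third, the posterior risk is compared with
its Gaussian limit on compact sets, which requires cutting off the tails of both.
The general results of van der Vaart \cite[Theorem 10.8]{vdV} and Requadt, Li and Munk \cite{RLM}
for independent observations also pass through tightness and a limiting risk function.
Shortcuts are known for special losses. Chernozhukov and Hong \cite{CH} use convexity of the loss,
and the simplified theory of Yoshida \cite{Yos2} uses the formula for the posterior mean.
Neither device applies to the zero-one loss, for example.

Here we replace the three parts by one comparison. After centring at the M-estimator, the posterior
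is proportional on a large ball to a Gaussian weight, up to a factor close to one.
Lemma \ref{gap} says that any shift of length at least $\delta$ raises the Gaussian risk
\emph{on that ball} by a fixed amount $\eta$. The number $\eta$ does not depend on the shift or on
the radius, and it depends on the information matrix only through bounds on its eigenvalues.
Outside the ball, the risk of a competitor is nonnegative and can be dropped, while that of the
M-estimator is at most $\eta/2$. Hence the competitor is worse.
The whole proof uses only calculus, Fubini's theorem and a union bound.
It also dispenses with Conditions $[A4]$ and $[A5]$ of \cite{Ogi}.

Several ingredients are borrowed. Lemma \ref{overlap} is a classical consequence of the
Brunn--Minkowski inequality, and applying it to level sets is the method of Anderson \cite{And}.
We include a direct proof of a few lines, for which we claim no priority.
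It doubles the variables to bound a best constant, as Lieb \cite{Lieb} and Ball (see \cite{BCCT})
did for other inequalities; the same substitution is applied to convex sets by
Schechtman, Schlumprecht and Zinn \cite{SSZ}.
Lemma \ref{expansion} is the Taylor expansion of \cite[Lemma 2]{Ogi}, which we prove again by the
same block-by-block argument. The simplification comes from the uniform, truncated form of
Anderson's inequality in Lemma \ref{gap} and from the comparison that it permits.

The setting and the theorem are stated in Section \ref{results}.
Section \ref{application} gives an application that is not covered by \cite{Ogi},
and Section \ref{proofs} contains the proofs.

\section{Main results}\label{results}

We keep the setting and the labels of \cite{Ogi}.
Let $\Theta=\Theta_1\times\cdots\times\Theta_K$, where each $\Theta_k\subset\mathbb{R}^{d_k}$ is
bounded and open, and also convex when $K\geq2$. For $\theta=(\theta_1,\dots,\theta_K)$ write
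$\underline{\theta}_k=(\theta_1,\dots,\theta_k)$ and $\overline{\theta}_k=(\theta_k,\dots,\theta_K)$.
On a statistical experiment $(\mathcal{X},\mathcal{A},\{P_\theta\}_\theta)$ we are given random
fields $H_T$, $T>0$, which are $C^3$ on $\Theta$ and continuous on its closure $\clos(\Theta)$.
The M-estimator $\hat\theta_T=(\hat\theta^1_T,\dots,\hat\theta^K_T)$ maximizes $H_T$ over
$\clos(\Theta)$. The rates are matrices $a^k_T\in{\rm GL}(d_k)$ such that
\[
b^k_T:=\lambda_{\min}\big((a^k_T)^\top a^k_T\big)^{-1}\to\infty,\qquad
\lambda_{\max}\big((a^k_T)^\top a^k_T\big)\leq C_0/b^k_T .
\]
We write $|\cdot|$ for Euclidean and operator norms, and identify bilinear forms with matrices.

For $p>0$, the class ${\bf W}_{p,k}$ consists of the functions
$w_k:\mathbb{R}^{d_k}\to[0,\infty)$ such that
\begin{enumerate}
\item $w_k$ vanishes and is continuous at the origin, and $w_k\not\equiv0$;
\item $w_k$ is even;
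\item $\{w_k<c\}$ is convex for every $c>0$, and bounded for small $c>0$;
\item $w_k(u)/(1+|u|^p)$ is bounded.
\end{enumerate}
Put ${\bf W}_p={\bf W}_{p,1}\times\cdots\times{\bf W}_{p,K}$.

The true value $\theta^*$ ranges over a compact set $\mathcal{K}\subset\Theta$.
Each prior density $\pi_k:\Theta_k\to[0,\infty)$ is bounded and continuous, with
$\inf_{\theta^*\in\mathcal{K}}\pi_k(\theta^*_k)>0$.
Fix an initial value $\theta^\star\in\Theta$ and $w\in{\bf W}_p$.
An {\bf adaptive Bayes type estimator} $\tilde\theta_T=(\tilde\theta^1_T,\dots,\tilde\theta^K_T)$ is a
random variable such that, successively for $k=1,\dots,K$, the block $\tilde\theta^k_T$ minimizes
\begin{equation}\label{risk}
z_k\mapsto\int_{\Theta_k}w_k\big((a^k_T)^{-1}(z_k-\theta_k)\big)
\exp\big(H_T(\underline{\tilde\theta}_{k-1},\theta_k,\overline{\theta^\star}_{k+1})\big)
\pi_k(\theta_k)\,d\theta_k .
\end{equation}
Here $\underline{\tilde\theta}_{k-1}=(\tilde\theta^1_T,\dots,\tilde\theta^{k-1}_T)$, and the minimum
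may be taken over any set containing $\Theta_k$.
The normalized errors $\hat u_T$ and $\tilde u_T$ have the blocks
\[
\hat u^k_T=(a^k_T)^{-1}(\hat\theta^k_T-\theta^*_k),\qquad
\tilde u^k_T=(a^k_T)^{-1}(\tilde\theta^k_T-\theta^*_k).
\]
On $U^k_T=\{u\in\mathbb{R}^{d_k};\ \theta^*_k+a^k_Tu\in\Theta_k\}$ define
\[
Z^k_T(u)=\exp\big\{H_T(\underline{\tilde\theta}_{k-1},\theta^*_k+a^k_Tu,\overline{\theta^\star}_{k+1})
-H_T(\underline{\tilde\theta}_{k-1},\theta^*_k,\overline{\theta^\star}_{k+1})\big\}.
\]

All stochastic orders are uniform on $\mathcal{K}$. That is, we write $\xi_T=o_P(1)$ if
$\limsup_{T\to\infty}\sup_{\theta^*\in\mathcal{K}}P_{\theta^*}[|\xi_T|>x]$ vanishes for every $x>0$,
and $\xi_T=O_P(1)$ if it tends to $0$ as $x\to\infty$.
The assumptions, for $1\leq k\leq K$, are the following.
\begin{description}
\item{[$A1$-$p$]} There are $D_k>d_k+p$ and $L,C_1,C_2,T_0>0$ such that
\[
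\sup_{\theta^*\in\mathcal{K},\,T\geq T_0}
P_{\theta^*}\bigg[\sup_{u\in U^k_T,\,|u|\geq r}Z^k_T(u)\geq\frac{C_1}{r^{D_k}}\bigg]
\leq\frac{C_2}{r^L}\qquad(r>0).
\]
\item{[$A2$]} We have $(b^k_T)^{-1}\sup_{\overline\theta_k}
|\partial^3_{\theta_k}H_T(\underline{\tilde\theta}_{k-1},\overline\theta_k)|=O_P(1)$.
There is a random matrix $\Gamma^k=\Gamma^k(\overline{\theta^\star}_{k+1},\theta^*)$ with
$\Gamma^k=O_P(1)$ and
\[
-(a^k_T)^\top\partial^2_{\theta_k}
H_T(\underline{\tilde\theta}_{k-1},\theta^*_k,\overline{\theta^\star}_{k+1})\,a^k_T=\Gamma^k+o_P(1).
\]
\item{[$A3$]} For $k<l\leq K$, with $a^k_T$ acting on the $\theta_k$-index,
\[
S_{kl}:=\sup_{\overline\theta_k}
\big|\partial_{\theta_k}\partial_{\theta_l}H_T(\underline{\tilde\theta}_{k-1},\overline\theta_k)\,a^k_T\big|
=o_P(1).
\]
\item{[$A6$]} $\hat u_T=O_P(1)$.
\item{[$A7$]} For $T\geq T_0$ and $\theta^*\in\mathcal{K}$, the estimator $\tilde\theta_T$ exists
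$P_{\theta^*}$-a.s.
\end{description}
The suprema in $[A2]$ and $[A3]$ are over $\Theta_k\times\cdots\times\Theta_K$.
As a limit of symmetric matrices, $\Gamma^k$ is symmetric a.s.

\begin{theorem}\label{main}
Suppose that $[A1$-$p]$, $[A2]$, $[A3]$, $[A6]$ and $[A7]$ hold for some $p>0$ and
$w\in{\bf W}_p$. Then, for every $\delta>0$,
\[
\lim_{T\to\infty}\sup_{\theta^*\in\mathcal{K}}P_{\theta^*}\big[|\tilde u_T-\hat u_T|\geq\delta\big]=0 .
\]
\end{theorem}

This contains Theorem 1 of \cite{Ogi}, which has the same conclusion and assumes in addition that
$L>1$ and that two further conditions hold. Condition $[A4]$ there requires $\Gamma^k$ to be
nondegenerate. Unless $\mathcal{K}$ is a point, it also requires $\mathcal{X}$ to be Polish and
imposes continuity on $P_{\theta^*}$ and $\Gamma^k$. Condition $[A5]$ requires that for each $M$
there be an $M'$ with $\sup_{|u|\leq M}w_k(u)\leq\inf_{|u|\geq M'}w_k(u)$.
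The moment bound in \cite[Theorem 2]{Ogi} is a separate statement with different hypotheses,
and we do not discuss it.

Since continuous functions are uniformly continuous on balls, Theorem \ref{main} and $[A6]$ show
that the two estimators have the same limit laws.

\begin{corollary}
Under the assumptions of Theorem \ref{main},
$E_{\theta^*}[f(\tilde u_T)]-E_{\theta^*}[f(\hat u_T)]\to0$ uniformly in $\theta^*\in\mathcal{K}$
for every bounded continuous function $f$.
\end{corollary}

\begin{example}\label{loss}
On $\mathbb{R}^2$ let $w(x,y)=\max\{|x|,\min(|y|,1)\}$, so that the cost of an error in the second
coordinate is capped. The set $\{w<c\}$ is a square for $c\leq1$ and a strip for $c>1$,
and $w$ has the four properties above with $p=1$.
It violates $[A5]$, because $w(2,0)=2$ while $w(0,y)\leq1$ for all $y$.
\end{example}

\section{An application to an ergodic diffusion process}\label{application}

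Let $K=1$, and let $\Theta$ be a bounded open subset of $\mathbb{R}\times(0,\infty)$.
For $\theta^*=(\alpha,\beta)$, suppose that we observe on $[0,T]$ the stationary solution of
\[
dX_t=(\alpha-\beta X_t)\,dt+dW_t ,
\]
where $W$ is a standard Wiener process. With $h(x)=(1,-x)^\top$, take $a^1_T=T^{-1/2}I_2$ and
\[
H_T(\theta)=\int_0^T\theta^\top h(X_t)\,dX_t-\frac12\int_0^T\big(\theta^\top h(X_t)\big)^2dt,
\qquad \Gamma=E_{\theta^*}[hh^\top(X_0)].
\]
The prior is as in Section \ref{results}, and (\ref{risk}) is minimized over $\clos(\Theta)$.

\begin{theorem}\label{OU}
Let $p>0$ and let $w\in{\bf W}_p$ be continuous, for instance the loss of Example \ref{loss}.
Then $\sqrt T(\tilde\theta_T-\hat\theta_T)=o_P(1)$, and $\sqrt T(\tilde\theta_T-\theta^*)$ converges
in law to $N(0,\Gamma^{-1})$ for every $\theta^*\in\mathcal{K}$.
\end{theorem}

\section{Proofs}\label{proofs}

The first two lemmas are deterministic. We write $\vol$ for Lebesgue measure, and call a set $B$
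symmetric if $B=-B$.

\begin{lemma}\label{overlap}
Let $B,F\subset\mathbb{R}^n$ be symmetric convex sets, with $B$ bounded. Then
$\vol(B\cap(F+z))\leq\vol(B\cap F)$ for all $z\in\mathbb{R}^n$.
\end{lemma}

\begin{proof}
Let $\kappa$ be the least constant such that $\vol(B\cap(F+z))\leq\kappa\vol(B\cap F)$ for all such
$B,F,z$. If $x,y\in B\cap(F+z)$, then $(x-y)/2\in B\cap F$. Fixing $y$, we see that $\kappa\leq2^n$.

The sets $B_s=\{t;\ s+t\in B,\ s-t\in B\}$ and $F_s=\{t;\ s+t\in F,\ s-t\in F\}$ are again symmetric
and convex, and $B_s$ is bounded. Moreover,
\[
s+t\in B\cap(F+z)\ \text{ and }\ s-t\in B\cap(F-z)\quad\Longleftrightarrow\quad t\in B_s\cap(F_s+z).
\]
The two sets on the left have equal volume by symmetry. So the substitution $(x,y)=(s+t,s-t)$ gives
\[
\vol(B\cap(F+z))^2=2^n\!\int\vol(B_s\cap(F_s+z))\,ds
\leq\kappa\,2^n\!\int\vol(B_s\cap F_s)\,ds=\kappa\vol(B\cap F)^2 .
\]
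Thus $\kappa\leq\sqrt\kappa$, and so $\kappa\leq1$.
\end{proof}

The next lemma gains a definite amount over Lemma \ref{overlap}. The reason is that an ellipsoid
which barely contains a symmetric convex body must miss a piece of its translate.

\begin{lemma}\label{gap}
Let $w\in{\bf W}_{p,k}$, $\delta>0$ and $M\geq1$. There are $\eta,R_0>0$ such that
\begin{equation}\label{gap-ineq}
\int_{|v|\leq R}\big(w(v-z)-w(v)\big)e^{-\Gamma[v,v]/2}\,dv\geq\eta
\end{equation}
for all $R\geq R_0$, all $|z|\geq\delta$ and all symmetric $\Gamma$ with eigenvalues in $[1/M,M]$.
\end{lemma}

\begin{proof}
Put $\|v\|=\Gamma[v,v]^{1/2}$, $B(r)=\{v;\ |v|\leq R,\ \|v\|\leq r\}$ and $F(c)=\clos\{w<c\}$. We have
\[
w(v-z)-w(v)=\int_0^\infty\big(1_{\{w(v)<c\}}-1_{\{w(v-z)<c\}}\big)\,dc,\qquad
e^{-\|v\|^2/2}=\int_{\|v\|}^\infty re^{-r^2/2}\,dr .
\]
Boundaries of convex sets are null, so by Fubini's theorem the left side of (\ref{gap-ineq}) equals
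\begin{equation}\label{layers}
\int_0^\infty\!\!\int_0^\infty
\Big\{\vol\big(B(r)\cap F(c)\big)-\vol\big(B(r)\cap(F(c)+z)\big)\Big\}\,re^{-r^2/2}\,dr\,dc .
\end{equation}
The term in braces is nonnegative by Lemma \ref{overlap}.

Choose $c_0,R_0>0$ with $F(c_0)\subset\{|v|\leq R_0\}$, and put $\rho_0=\sqrt M R_0$ and
$\lambda=\min\{1,\delta^2/(15M\rho_0^2)\}$. Let $0<c\leq c_0$ and $F=F(c)$.
Take $y\in F$ of largest norm $\rho=\|y\|\leq\rho_0$, with its sign chosen so that
$\Gamma[y,z]\geq0$. Then
\[
\|y+z\|^2\geq\rho^2+\delta^2/M\geq(\rho+3\lambda\rho_0)^2 .
\]
Hence all points of $z+y+\lambda(F-y)$, which is a subset of $F+z$, have norm at least
$\rho+\lambda\rho_0$. For $\rho\leq r<\rho+\lambda\rho_0$, the set $B(r)$ contains $F$ and misses
this subset, so the term in braces is at least $\lambda^{d_k}\vol(F)$.
Keeping only these $r$ and $c$ in (\ref{layers}), we get (\ref{gap-ineq}) with
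\[
\eta=\tfrac12(\lambda\rho_0)^2e^{-2\rho_0^2}\,\lambda^{d_k}\int_0^{c_0}\vol(F(c))\,dc .
\]
This is positive because every $F(c)$ is a neighbourhood of the origin.
\end{proof}

We now fix $k$ and write $a,U,Z,\Gamma,D,w,\pi,\hat u,\tilde u$ for
$a^k_T,U^k_T,Z^k_T,\Gamma^k,D_k,w_k,\pi_k,\hat u^k_T,\tilde u^k_T$. Put $\ell=\log Z$.
Since $|a|\to0$ and $\mathcal{K}$ is compact, any fixed ball lies in $U$ for all
$\theta^*\in\mathcal{K}$ once $T$ is large.

\begin{lemma}\label{expansion}
Suppose that $[A2]$, $[A3]$, $[A6]$ and $[A7]$ hold, and that $\tilde u^l_T-\hat u^l_T=o_P(1)$ for
all $l<k$. Then, for every $R>0$,
\[
\sup_{|u|\leq R}\big|\ell(u)-\Gamma[\hat u,u]+\tfrac12\Gamma[u,u]\big|=o_P(1).
\]
\end{lemma}

\begin{proof}
With probability tending to one uniformly on $\mathcal{K}$, we have $\tilde\theta^l_T\in\Theta_l$ for
$l<k$ and $\hat\theta_T\in\Theta$, so that $\partial_{\theta_k}H_T(\hat\theta_T)=0$.
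Move from $\hat\theta_T$ to
$(\underline{\tilde\theta}_{k-1},\hat\theta^k_T,\overline{\theta^\star}_{k+1})$ along segments in
$\Theta$, changing the blocks $l\neq k$ one at a time in increasing order.
Step $l$ changes $(\partial_{\theta_k}H_T)a$ by at most $S_{lk}|a||\tilde u^l_T-\hat u^l_T|$ if $l<k$,
and by at most $S_{kl}\,{\rm diam}(\Theta_l)$ if $l>k$. So $\partial\ell(\hat u)=o_P(1)$ by $[A3]$.

By $[A2]$, $\partial^2\ell(0)=-\Gamma+o_P(1)$ and
$\sup_U|\partial^3\ell|\leq|a|^3b^k_T\,O_P(1)=o_P(1)$.
Thus $\partial^2\ell=-\Gamma+o_P(1)$ uniformly on every fixed ball. As $\hat u=O_P(1)$, it follows
that $\partial\ell(u)=\Gamma(\hat u-u)+o_P(1)$ uniformly on every fixed ball.
Now integrate from $\ell(0)=0$.
\end{proof}

\noindent
{\bf Proof of Theorem \ref{main}.}

We show that $\tilde u-\hat u=o_P(1)$ by induction on $k$, so Lemma \ref{expansion} is available.
Fix $\epsilon,\delta>0$. The constants below are nonrandom and independent of $T$ and
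$\theta^*$, and ``large $T$'' is meant uniformly on $\mathcal{K}$.

Choose $r\geq1$ with $C_1r^{-D}\leq e^{-1}$ and $\sum_{j\geq0}C_2(2^jr)^{-L}\leq\epsilon$.
Applying $[A1$-$p]$ at the radii $2^jr$, we have, with probability at least $1-\epsilon$,
\begin{equation}\label{tail}
Z(u)\leq\min\{e^{-1},\,2^DC_1|u|^{-D}\}\qquad(u\in U,\ |u|\geq r).
\end{equation}
On this event Lemma \ref{expansion} gives $\Gamma[u,u]=-\ell(u)-\ell(-u)+o_P(1)\geq2+o_P(1)$
uniformly on $|u|=r$. Also $\Gamma$ and $\hat u$ are $O_P(1)$. So there is $M\geq r^2$ such that,
for large $T$, the event
\[
\Omega_T=\big\{\text{(\ref{tail}) holds, }|\hat u|\leq M,\text{ and the eigenvalues of $\Gamma$ lie in }[1/M,M]\big\}
\]
has probability at least $1-2\epsilon$. We work on $\Omega_T$, and take $\eta$ and $R_0$ from
Lemma \ref{gap}.

Define
\[
q(v)=e^{-\Gamma[\hat u,\hat u]/2}\,Z(\hat u+v)\,\frac{\pi(\theta^*_k+a(\hat u+v))}{\pi(\theta^*_k)},
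\qquad \Psi(z)=\int w(v-z)q(v)\,dv,
\]
with $q(v)=0$ if $\hat u+v\notin U$. Up to a positive factor not depending on $z$, $\Psi(z)$ is the
value of (\ref{risk}) at $z_k=\hat\theta^k_T+az$. For large $T$ we have $\hat\theta^k_T\in\Theta_k$,
and therefore
\begin{equation}\label{optimal}
\Psi(\tilde u-\hat u)\leq\Psi(0).
\end{equation}
By (\ref{tail}) and the bounds on $\pi$, there is a constant $C_3$ with $q(v)\leq C_3|v|^{-D}$ for
$|v|\geq2M$. Since $D>d_k+p$, we can fix a constant $R\geq R_0$ such that
$\int_{|v|>R}wq\,dv\leq\eta/2$. Put $N=\int_{|v|\leq R}w\,dv$, and fix $\tau>0$ with
$\tau(2N+\eta)<\eta/2$.

Let $g(v)=e^{-\Gamma[v,v]/2}$. We apply Lemma \ref{expansion} with radius $R+M$ at $u=\hat u+v$,
and use the uniform continuity of $\pi$ on compact sets. For large $T$, outside a further event of
probability at most $\epsilon$, this gives
\[
(1-\tau)g(v)\leq q(v)\leq(1+\tau)g(v)\qquad(|v|\leq R).
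\]
Put $m=\int_{|v|\leq R}wg\,dv\leq N$. Drop the part $|v|>R$ of $\Psi(z)$ and use Lemma \ref{gap}.
For all $|z|\geq\delta$ at once, we obtain
\[
\Psi(z)-\Psi(0)\geq(1-\tau)(m+\eta)-(1+\tau)m-\frac\eta2\geq\frac\eta2-\tau(2N+\eta)>0 .
\]
By (\ref{optimal}), this forces $|\tilde u-\hat u|<\delta$. Hence
$\sup_{\theta^*\in\mathcal{K}}P_{\theta^*}[|\tilde u-\hat u|\geq\delta]\leq3\epsilon$ for large $T$.
\qed

\medskip
\noindent
{\bf Proof of Theorem \ref{OU}.}

In this model $\ell(u)=\Delta_T^\top u-\Gamma_T[u,u]/2$, where
\[
\Delta_T=T^{-1/2}\int_0^Th(X_t)\,dW_t,\qquad \Gamma_T=T^{-1}\int_0^Thh^\top(X_t)\,dt .
\]
We have $E_{\theta^*}|\Delta_T|^2={\rm tr}\,\Gamma$. Since $X$ is Gaussian with exponentially decaying
covariance, $E_{\theta^*}|\Gamma_T-\Gamma|^2=O(1/T)$ uniformly on $\mathcal{K}$.
The matrix $\Gamma$ is continuous in $\theta^*$ and has determinant $1/(2\beta)$, so
$\lambda_{\min}(\Gamma)\geq3c$ on $\mathcal{K}$ for some $c>0$.
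Condition $[A2]$ follows, and $[A3]$ is void.

If $|\Gamma_T-\Gamma|\leq c$ and $|\Delta_T|\leq cr/2$, then $\ell(u)\leq-cr^2/2$ for $|u|\geq r$,
and in particular $|\hat u_T|<r$. By Chebyshev's inequality, the exceptional event has probability
$O(T^{-1}+r^{-2})$. This is $O(r^{-2})$ in the only relevant range
$r\leq\sqrt T\,{\rm diam}(\Theta)$, so $[A1$-$p]$ and $[A6]$ hold.
The function (\ref{risk}) is continuous on the compact set $\clos(\Theta)$, so it has a measurable
minimizer, which gives $[A7]$. Theorem \ref{main} now yields the first claim.

Finally, $\hat u_T=\Gamma_T^{-1}\Delta_T$ with probability tending to one.
Since $\Gamma_T$ tends in probability to the constant $\Gamma$, the central limit theorem for
continuous martingales shows that $\Delta_T$ converges in law to $N(0,\Gamma)$.
The second claim follows.
\qed

\end{document}
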